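\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\newcommand{\IZR}{\mathcal{IZR}}
\newcommand{\IZE}{\mathcal{IZE}}
\newcommand{\FU}{\mathcal{F}_{\mathcal U}}
\newcommand{\FD}{\mathcal{F}_{\mathcal D}}
\newcommand{\CD}{\mathrm{CD}}

\begin{document}
\title{A Discrete-Time Proof of the Validity of\\
Indifference-Zone Relaxation Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the statistical guarantees of the procedures $\IZR$ and $\IZE$,
which Zhou, Andrad\'ottir, Kim, and Park designed to decide which simulated
systems satisfy a set of stochastic constraints. The existing proofs embed each
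monitoring statistic in a Brownian motion. They then invoke two theorems: a
comparison of discrete and continuous monitoring, and Fabian's formula for the
exit probability of a triangle. We give a self-contained proof that needs
neither the embedding nor these theorems. The probability of a wrong exit is the
expectation of a likelihood ratio, and we bound that ratio, path by path, by one
explicit discrete-time martingale. The bound follows by pairing the terms of a
finite alternating sum. Both guarantees are obtained with their original
constants, for every value of the integer parameter $c$, and for independent as
well as dependent systems.

\medskip
\noindent{\em Subject classification:} Simulation, Feasibility Determination,
Triangular Continuation Region, Likelihood Ratio, Martingale
\end{abstract}

\section{Introduction}

Fully sequential ranking and selection (R\&S) procedures sample each simulated
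system until a partial sum of its observations leaves a continuation region. In
many indifference-zone procedures the region is a triangle, a shape that goes
back to \cite{Anderson} and \cite{Paulson}. \cite{KN} use it to select the best
system when variances are unknown and unequal; see \cite{HFL} for a review.
\cite{AK} and \cite{BK} use it to check feasibility with respect to one and
several constraints, respectively. \cite{ZAKP} speed up such checks by running
several tolerance levels at once. The levels are fixed in advance in their
Indifference-Zone Relaxation ($\IZR$) procedure, and one level is estimated from
data in its variant $\IZE$. Their main results, Theorems~1 and~2 of that paper,
state that each procedure makes all of its decisions correctly with probability
at least $1-\alpha$.

The difficulty in these results is to bound the probability that a normal random
walk leaves the triangle on the wrong side. \cite{ZAKP} follow \cite{KN} and
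\cite{AK}, whose argument has four steps. A comparison of sample paths reduces
the problem to the least favorable mean. The walk is embedded in a Brownian
motion. A theorem of \cite{JJT} shows that observing the Brownian motion only at
discrete times does not increase the error probability. Finally, a theorem of
\cite{Fabian} expresses the error probability under continuous observation as an
alternating sum of $c$ exponentials, where the positive integer $c$ sets the
slope of the triangle.

Likelihood ratios, in the manner of \cite{Wald}, offer a more direct approach.
The bound of \cite{Paulson} is of this type and holds in discrete time, but it
is larger than Fabian's and does not justify the constants in $\IZR$ and $\IZE$.
The work closest to ours is that of \cite{LD}, who use likelihood ratios and
symmetry to compute operating characteristics of triangular tests for Brownian
motion, together with that of \cite{Fabian}. Such computations rely on the path
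stopping exactly on the boundary. A random walk overshoots the boundary, and it
may also stop after the triangle has closed. When $c=1$ this causes no trouble:
the test is a symmetric 2-SPRT, and the likelihood ratio bound of \cite{Lorden}
applies. For larger $c$, overshoot turns the Brownian identities into
inequalities, which cannot simply be combined because their signs alternate.

In this paper, we show that the discrepancies caused by overshoot increase from
one term to the next, so that their alternating sum has the favorable sign. The
same reasoning handles paths that outlast the triangle. This observation
(Lemma~\ref{lem:alt}) lets one application of optional stopping, at a bounded
integer time, take the place of the four steps above. The change of measure and
the use of symmetry come from the works just cited, and the value of the bound is
Fabian's. The treatment of the sample variance and the Bonferroni step follow
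\cite{KN} and \cite{ZAKP}. To our knowledge, Lemma~\ref{lem:alt} and the
resulting discrete-time proof for general $c$ are new.

Section~\ref{sec:back} fixes the notation. Sections~\ref{sec:izr}
and~\ref{sec:ize} describe $\IZR$ and $\IZE$ and prove their guarantees, and
Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

There are $k$ systems and $s$ constraints. Observation $j$ of measure $\ell$
from system $i$ is $Y_{i\ell j}$, with mean $y_{i\ell}$ and variance
$\sigma_{i\ell}^2$. Constraint $\ell$ requires $y_{i\ell}\le q_\ell$ and has a
tolerance level $\epsilon_\ell>0$.

\begin{assumption}\label{as:normal}
For every system $i$, the vectors $(Y_{i1j},\ldots,Y_{isj})$, $j=1,2,\ldots$,
are independent and identically distributed (iid) multivariate normal vectors
with a positive definite covariance matrix.
\end{assumption}

Different systems may be dependent. As in \cite{ZAKP}, the decision on the pair
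$(i,\ell)$ is the one reached when that pair is monitored in isolation, without
interruption by other constraints. It is incorrect if it is ``feasible'' while
$y_{i\ell}\ge q_\ell+\epsilon_\ell$, or ``infeasible'' while
$y_{i\ell}\le q_\ell-\epsilon_\ell$. Otherwise it is correct, and we write
$\CD_{i\ell}$ for this event. A system is declared feasible exactly when all of
its constraints are. Hence, on $\bigcap_{i,\ell}\CD_{i\ell}$, every system with
$y_{i\ell}\le q_\ell-\epsilon_\ell$ for all $\ell$ is declared feasible, and
every system with $y_{i\ell}\ge q_\ell+\epsilon_\ell$ for some $\ell$ is
declared infeasible.

Fix a positive integer $c$. Both procedures use the functions
\begin{align*}
R(r;\epsilon,h^2,S^2)&=\max\left\{0,\ \frac{h^2S^2}{2c\epsilon}
   -\frac{\epsilon r}{2c}\right\},\\
g_n(\eta)&=\sum_{l=1}^{c}(-1)^{l+1}\left(1-\frac12\mathbb I(l=c)\right)
   \left(1+\frac{2\eta(2c-l)l}{c}\right)^{-n/2},
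\end{align*}
where $\mathbb I$ denotes an indicator. Substituting $l=c-|p|$, with $p$ an
integer, gives the symmetric form
\begin{equation}\label{eq:g}
g_n(\eta)=\frac12\sum_{|p|<c}(-1)^{c-1-p}
   \left(1+\frac{2\eta(c^2-p^2)}{c}\right)^{-n/2}.
\end{equation}
The \emph{triangular test} of a sequence $(G_r)$, started at stage $r_0\ge1$
with parameters $(\epsilon,h^2,S^2)$, stops at
\begin{equation}\label{eq:N}
N=\min\left\{r\ge r_0:\ |G_r|\ge R(r;\epsilon,h^2,S^2)\right\}.
\end{equation}
It reports ``feasible'' if $G_N\le0$ (a lower exit) and ``infeasible''
otherwise. The test always stops, because $R$ vanishes for large $r$.

\section{Indifference-Zone Relaxation Procedure}\label{sec:izr}

We recall the procedure in Section~\ref{sec:izrproc} and prove its guarantee in
Section~\ref{sec:izrproof}.

\subsection{Procedure $\IZR$}\label{sec:izrproc}

The decisions of $\IZR$ \citep[Algorithm~2]{ZAKP} are made as follows.

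\begin{description}
\item[Setup.] Choose $n_0\ge2$, $\alpha\in(0,1)$ and, for each $\ell$, levels
$\epsilon_\ell^{(1)}>\cdots>\epsilon_\ell^{(T_\ell)}=\epsilon_\ell$. Put
$r_0=n_0$, $n=n_0-1$ and $h^2=2c\eta n$, where $\eta>0$ solves
\begin{equation}\label{eq:beta}
g_n(\eta)=\beta=
\begin{cases}
\left[1-(1-\alpha)^{1/k}\right]\big/\sum_{\ell=1}^sT_\ell
   &\text{for independent systems},\\[2pt]
\alpha\big/\left(k\sum_{\ell=1}^sT_\ell\right)&\text{otherwise}.
\end{cases}
\end{equation}
\item[Initialization.] Let $S_{i\ell}^2$ be the sample variance of
$Y_{i\ell1},\ldots,Y_{i\ell n_0}$.
\item[Feasibility Check.] For each of the $T_\ell$ levels $\epsilon$, run two
triangular tests from stage $r_0$ with parameters $(\epsilon,h^2,S_{i\ell}^2)$.
They monitor the sequences
\[
\FU:\ \sum_{j=1}^rY_{i\ell j}-r(q_\ell+\epsilon_\ell-\epsilon),
\qquad
\FD:\ \sum_{j=1}^rY_{i\ell j}-r(q_\ell-\epsilon_\ell+\epsilon).
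\]
As soon as $\FU$ and $\FD$ have made the same report at some level, that report
becomes the decision on $(i,\ell)$.
\end{description}

At the level $\epsilon=\epsilon_\ell$ the two tests coincide, so a decision is
always reached. If several levels reach agreement at the same stage, it does not
matter below which one is used.

\subsection{Statistical Guarantee of $\IZR$}\label{sec:izrproof}

We begin with a deterministic inequality, apply it to a single test, and then
pass to all systems and constraints. For an integer $p$ and real numbers $x$
and $u$, define
\[
b_p=b_p(x,u)=e^{px+p^2u/2},\qquad
H(x,u)=\sum_{|p|<c}(-1)^{c-1-p}\,b_p(x,u).
\]

\begin{lemma}\label{lem:alt}
Let $u\ge0$. Then {\rm(i)} $H(x,u)\ge1$ for every $x$, and
{\rm(ii)} $H(x,u)\ge e^{-c|x|+c^2u/2}$ whenever $|x|\ge u/2$.
\end{lemma}

\begin{proof}
If $0\le d_0\le d_1\le\cdots\le d_{c-1}$, then
\begin{equation}\label{eq:alt}
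\sum_{p=0}^{c-1}(-1)^{c-1-p}d_p
   =(d_{c-1}-d_{c-2})+(d_{c-3}-d_{c-4})+\cdots\ \ge\ 0,
\end{equation}
where $d_0$ is left unpaired, with a plus sign, when $c$ is odd.

For (i), take
\[
d_p=b_p+b_{-p}-2=2e^{p^2u/2}\cosh(px)-2,
\]
which is zero at $p=0$ and nondecreasing in $p\ge0$. The $2c-1$ signs in $H$ add
up to $1$, so the sum in \eqref{eq:alt} is $H-1$.

For (ii), since $H$ is even in $x$, we may assume that $z=x-u/2\ge0$. Take
\[
d_p=b_p-b_{-p-1}=e^{p(p+1)u/2}\left(e^{pz}-e^{-(p+1)z}\right).
\]
Both factors are nonnegative and nondecreasing in $p\ge0$. The indices $p$ and
$-p-1$ have opposite parity and together run through $-c,\ldots,c-1$, so the sum
in \eqref{eq:alt} is $H-b_{-c}$.
\end{proof}

In the next lemma, part (ii) covers the paths that stop before the triangle
closes, and part (i) covers the rest.

\begin{lemma}\label{lem:walk}
Fix $a\ge0$, $v>0$ and an integer $r_0\ge1$. Under $\Pr_\mu$, let $(X_r)$ be a
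random walk with $X_0=0$ and iid normal increments of mean $\mu v$ and variance
$v$. Put $u_r=a-vr$ and $N=\min\{r\ge r_0:|X_r|\ge u_r/2\}$. If $\mu\ge c$, then
\begin{equation}\label{eq:walk}
\Pr_\mu\{X_N\le0\}\le\frac12\sum_{|p|<c}(-1)^{c-1-p}e^{-(c^2-p^2)a/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m=\lfloor a/v\rfloor$, the last $r$ with $u_r\ge0$. Then
$N\le\max\{r_0,m+1\}$. The density of $(X_1,\ldots,X_r)$ under $\Pr_\mu$ is
$e^{\mu X_r-\mu^2vr/2}$ times its density under $\Pr_0$. Summing over the values
of $N$, we obtain
\begin{align}
\Pr_\mu\{X_N\le0\}
&=\E_0\left[e^{-\mu|X_N|-\mu^2vN/2}\,\mathbb I(X_N\le0)\right]
 =\frac12\,\E_0\left[e^{-\mu|X_N|-\mu^2vN/2}\right]\nonumber\\
&\le\frac12\,e^{-c^2a/2}\,\E_0\left[e^{-c|X_N|+c^2u_N/2}\right].\label{eq:lr}
\end{align}
The second equality holds because $\Pr_0\{X_N=0\}=0$ and the reflection
$X\mapsto-X$ preserves $\Pr_0$, $N$ and $|X_N|$. The inequality uses $\mu\ge c$
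and $vN=a-u_N$.

Let $M_r=H(X_r,u_r)$. On every path,
\begin{equation}\label{eq:path}
e^{-c|X_N|+c^2u_N/2}\le M_{\min\{N,m\}}.
\end{equation}
Indeed, if $N\le m$, this is Lemma~\ref{lem:alt}(ii). If $N>m$, then $u_N<0$, so
the left side is at most $1$, while $M_m\ge1$ by Lemma~\ref{lem:alt}(i).

Since $\E_0[e^{pX_1}]=e^{p^2v/2}$, each sequence $b_p(X_r,u_r)$ is a martingale
under $\Pr_0$, and so is $M_r$. Optional stopping at the bounded time
$\min\{N,m\}$ gives $\E_0[M_{\min\{N,m\}}]=H(0,a)$. By \eqref{eq:lr} and
\eqref{eq:path}, $\Pr_\mu\{X_N\le0\}\le\frac12e^{-c^2a/2}H(0,a)$, which is
\eqref{eq:walk}.
\end{proof}

The bound \eqref{eq:walk} does not involve $v$. As a result, the tolerance level
may be random at no extra cost, and one lemma serves both procedures.

\begin{lemma}\label{lem:test}
Let $V_1,V_2,\ldots$ be iid normal with mean $\theta\ge0$ and variance
$\sigma^2>0$. Let $(\epsilon,S^2)$ be a pair of positive random variables that
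is independent of the sequence $(\sum_{j=1}^rV_j)_{r\ge r_0}$, and suppose that
$nS^2/\sigma^2$ is chi-squared with $n$ degrees of freedom. Put
$G_r=\sum_{j=1}^rV_j+r\epsilon$ and $h^2=2c\eta n$ with $\eta>0$, and define $N$
by \eqref{eq:N}. Then $\Pr\{G_N\le0\}\le g_n(\eta)$.
\end{lemma}

\begin{proof}
Condition on $(\epsilon,S^2)$ and set
\[
X_r=\frac{\epsilon\,G_r}{c\sigma^2},\qquad
v=\frac{\epsilon^2}{c^2\sigma^2},\qquad
\mu=c\left(1+\frac{\theta}{\epsilon}\right)\ge c,\qquad
a=\frac{2\eta}{c}\cdot\frac{nS^2}{\sigma^2}.
\]
By independence, $(X_r)_{r\ge r_0}$ has the same conditional law as the walk of
Lemma~\ref{lem:walk} observed from stage $r_0$ on. The two definitions of $N$
agree, because
\[
\frac{\epsilon}{c\sigma^2}\,R(r;\epsilon,h^2,S^2)
   =\max\left\{0,\frac{a-vr}{2}\right\}.
\]
Hence the right side of \eqref{eq:walk} bounds
$\Pr\{G_N\le0\mid\epsilon,S^2\}$. Now take expectations, using
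$\E[e^{-t\chi^2_n}]=(1+2t)^{-n/2}$ with $t=\eta(c^2-p^2)/c$. The result is
\eqref{eq:g}.
\end{proof}

\begin{theorem}[{\citealp[Theorem~1]{ZAKP}}]\label{thm:izr}
If Assumption~\ref{as:normal} holds, then the decisions of $\IZR$ satisfy
\[
\Pr\left\{\bigcap_{i=1}^k\bigcap_{\ell=1}^s\CD_{i\ell}\right\}\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
The mean and the variance of a normal sample are independent of each other and
of later observations. Thus, for each $(i,\ell)$ and each level $\epsilon$,
\begin{equation}\label{eq:cond}
(\epsilon,S_{i\ell}^2)\ \text{is independent of}\
\Big(\sum_{j=1}^rY_{i\ell j}\Big)_{r\ge r_0},
\qquad\text{and}\qquad
\frac{nS_{i\ell}^2}{\sigma_{i\ell}^2}\sim\chi^2_n.
\end{equation}

Suppose that $y_{i\ell}\ge q_\ell+\epsilon_\ell$. An incorrect decision requires
$\FU$ to report ``feasible'' at some level. With
$V_j=Y_{i\ell j}-q_\ell-\epsilon_\ell$, the sequence monitored by $\FU$ is the
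sequence $G_r$ of Lemma~\ref{lem:test}. At each level this report therefore has
probability at most $g_n(\eta)=\beta$.

Suppose that $y_{i\ell}\le q_\ell-\epsilon_\ell$. An incorrect decision requires
$\FD$ to report ``infeasible'' at some level. With
$V_j=q_\ell-\epsilon_\ell-Y_{i\ell j}$, the sequence monitored by $\FD$ is
$-G_r$. This report implies $G_N\le0$, so it too has probability at most $\beta$
at each level.

For the remaining values of $y_{i\ell}$, every decision is correct. A union
bound over levels and constraints now shows that $\bigcap_\ell\CD_{i\ell}$ fails
with probability at most $\beta\sum_\ell T_\ell$. This event depends only on the
observations of system $i$. The probability in the theorem is therefore at least
$(1-\beta\sum_\ell T_\ell)^k$ for independent systems, and at least
$1-k\beta\sum_\ell T_\ell$ in general. With the corresponding choice of $\beta$
in \eqref{eq:beta}, each bound equals $1-\alpha$.
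\end{proof}

\begin{remark}
When $c=1$, we have $H\equiv1$, and Lemma~\ref{lem:walk} reduces to the
classical likelihood ratio bound mentioned in the introduction. For general $c$,
the differences $b_p-b_{-p-1}$ vanish on the boundary $x=u/2$. This is the
identity behind the Brownian computations, and it makes Lemma~\ref{lem:alt}(ii)
an equality there. It explains why the right side of \eqref{eq:walk} is exactly
the expression of \cite{Fabian}.
\end{remark}

\section{Indifference-Zone Relaxation Procedure with Estimation}\label{sec:ize}

We recall $\IZE$ in Section~\ref{sec:izeproc}. Its guarantee, in
Section~\ref{sec:izeproof}, requires only a check of \eqref{eq:cond}.

\subsection{Procedure $\IZE$}\label{sec:izeproc}

Procedure $\IZE$ \citep[Algorithm~3]{ZAKP} takes a constant $\nu\in(1/2,1]$ and
integers $n_0'\ge2$ and $n_0''\in\{0,2,3,\ldots\}$. From each system it first
draws $n_0'$ additional iid replications $Y'_{i\ell j}$, which never enter the
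monitored sums. Let $\bar Y'_{i\ell}$ and $S'^{\,2}_{i\ell}$ be their sample
mean and variance. The pair $(i,\ell)$ uses $T_\ell=2$ levels, namely
$\epsilon_\ell$ and
\[
\epsilon^{(1)}_{i\ell}=\nu\max\left\{2\epsilon_\ell,\
   \frac{\widehat\Delta_{i\ell}+\epsilon_\ell}{2}\right\},
\qquad\text{where }
\widehat\Delta_{i\ell}=\max\left\{\epsilon_\ell,\
   |\bar Y'_{i\ell}-q_\ell|\right\}.
\]
If $n_0''=0$, put $r_0=1$, $n=n_0'-1$ and $S_{i\ell}^2=S'^{\,2}_{i\ell}$. If
$n_0''\ge2$, let $S''^{\,2}_{i\ell}$ be the sample variance of
$Y_{i\ell1},\ldots,Y_{i\ell n_0''}$, and put
\[
r_0=n_0'',\qquad n=n_0'+n_0''-2,\qquad
S_{i\ell}^2=\frac{(n_0'-1)S'^{\,2}_{i\ell}+(n_0''-1)S''^{\,2}_{i\ell}}{n}.
\]
With these values, $\eta$ solves \eqref{eq:beta}, $h^2=2c\eta n$, and the
feasibility check is that of Section~\ref{sec:izrproc}.

\subsection{Statistical Guarantee of $\IZE$}\label{sec:izeproof}

\begin{theorem}[{\citealp[Theorem~2]{ZAKP}}]\label{thm:ize}
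If Assumption~\ref{as:normal} holds, then the decisions of $\IZE$ satisfy
\[
\Pr\left\{\bigcap_{i=1}^k\bigcap_{\ell=1}^s\CD_{i\ell}\right\}\ge1-\alpha.
\]
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:izr} uses the levels and the variance estimator
only through \eqref{eq:cond}, so it suffices to verify that condition.

If $n_0''=0$, then $(\epsilon,S_{i\ell}^2)$ is a function of the additional
replications and $S_{i\ell}^2$ is their sample variance, so \eqref{eq:cond}
holds. If $n_0''\ge2$, then the four objects
\[
(Y'_{i\ell j})_{j\le n_0'},\qquad S''^{\,2}_{i\ell},\qquad
\sum_{j=1}^{n_0''}Y_{i\ell j},\qquad (Y_{i\ell j})_{j>n_0''}
\]
are mutually independent. The first two determine $(\epsilon,S_{i\ell}^2)$, and
the last two determine the partial sums from stage $r_0$ on. Moreover,
$nS_{i\ell}^2/\sigma_{i\ell}^2$ is the sum of independent chi-squared variables
with $n_0'-1$ and $n_0''-1$ degrees of freedom. Thus \eqref{eq:cond} holds in
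this case as well.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have proved the guarantees of $\IZR$ and $\IZE$ in full, working only with
the random walks that the procedures observe. The reduction to the least
favorable mean becomes the monotonicity of an exponential in \eqref{eq:lr}. The
Brownian embedding, the comparison theorem of \cite{JJT} and the formula of
\cite{Fabian} are replaced by the pathwise inequality \eqref{eq:path}. Apart
from standard facts about normal samples, the only result used without proof is
optional stopping for a discrete-time martingale at a bounded time.
Lemma~\ref{lem:walk} makes no reference to feasibility, so it can serve equally
in other R\&S arguments that apply those two theorems to a normal random walk in
a triangular region.

\begin{thebibliography}{99}\small

\bibitem[Anderson(1960)]{Anderson}
Anderson, T.~W. 1960. A modification of the sequential probability ratio test to
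reduce the sample size. {\em Annals of Mathematical Statistics} 31, 165--197.

\bibitem[Andrad\'ottir and Kim(2010)]{AK}
Andrad\'ottir, S., S.-H. Kim. 2010. Fully sequential procedures for comparing
constrained systems via simulation. {\em Naval Research Logistics} 57, 403--421.

\bibitem[Batur and Kim(2010)]{BK}
Batur, D., S.-H. Kim. 2010. Finding feasible systems in the presence of
constraints on multiple performance measures. {\em ACM Transactions on Modeling
and Computer Simulation} 20(3), Article 13.

\bibitem[Fabian(1974)]{Fabian}
Fabian, V. 1974. Note on Anderson's sequential procedures with triangular
boundary. {\em Annals of Statistics} 2, 170--176.

\bibitem[Hong et~al.(2021)]{HFL}
Hong, L.~J., W. Fan, J. Luo. 2021. Review on ranking and selection: A new
perspective. {\em Frontiers of Engineering Management} 8, 321--343.

\bibitem[Jennison et~al.(1982)]{JJT}
Jennison, C., I.~M. Johnstone, B.~W. Turnbull. 1982. Asymptotically optimal
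procedures for sequential adaptive selection of the best of several normal
means. In {\em Statistical Decision Theory and Related Topics III}, Vol.~2.
Academic Press, New York, 55--86.

\bibitem[Kim and Nelson(2001)]{KN}
Kim, S.-H., B.~L. Nelson. 2001. A fully sequential procedure for
indifference-zone selection in simulation. {\em ACM Transactions on Modeling and
Computer Simulation} 11, 251--273.

\bibitem[Lawing and David(1966)]{LD}
Lawing, W.~D., H.~T. David. 1966. Likelihood ratio computations of operating
characteristics. {\em Annals of Mathematical Statistics} 37, 1704--1716.

\bibitem[Lorden(1976)]{Lorden}
Lorden, G. 1976. 2-SPRT's and the modified Kiefer--Weiss problem of minimizing
an expected sample size. {\em Annals of Statistics} 4, 281--291.

\bibitem[Paulson(1964)]{Paulson}
Paulson, E. 1964. A sequential procedure for selecting the population with the
largest mean from $k$ normal populations. {\em Annals of Mathematical
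Statistics} 35, 174--180.

\bibitem[Wald(1945)]{Wald}
Wald, A. 1945. Sequential tests of statistical hypotheses. {\em Annals of
Mathematical Statistics} 16, 117--186.

\bibitem[Zhou et~al.(2025)]{ZAKP}
Zhou, Y., S. Andrad\'ottir, S.-H. Kim, C. Park. 2025. Indifference-zone
relaxation procedures for finding feasible systems. arXiv:2509.04514.

\end{thebibliography}
\end{document}
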